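# Optimal asymmetric kernels under a support condition: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Abadir and Lawford (2004) state that an explicit cubic minimises the asymptotic integrated mean squared-error among standardised nonnegative kernels with skewness $c\in(0,2/7]$. We give a short proof that it is the unique minimiser among those kernels which vanish beyond the cubic's largest root, and we obtain its parameters in closed form. This support condition is missing from the original statement. We show that the permitted support cannot be enlarged, and that the unrestricted statement is false: on the whole line, no minimiser exists.

*Keywords:* Density estimation; Asymmetric kernels; Integrated mean squared-error (IMSE); Moment constraints

*JEL classification:* C14

## 1. Introduction

A density $f$ is often estimated from a random sample $X_1,\dots,X_n$ by $\hat f(x)=(nh)^{-1}\sum_{j=1}^nK((x-X_j)/h)$, with kernel $K$ and window width $h$. Let $\mathcal K_c$ be the class of standardised kernels with skewness $c$. These are the nonnegative square-integrable functions $K$ with a finite third absolute moment and

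$$\int K(t)\,dt=1,\quad \int tK(t)\,dt=0,\quad \int t^2K(t)\,dt=1,\quad \int t^3K(t)\,dt=c. \tag{1}$$

Functions that agree almost everywhere are identified. Write $R(g)\equiv\int g^2$, and assume that $0<R(f'')<\infty$. The leading term of the integrated mean squared-error (IMSE) is

$$\frac{h^4}{4}R(f'')+\frac{R(K)}{nh}; \tag{2}$$

e.g. see Silverman (1986, pp. 39–41). Both Eq. (2) and its minimum over $h$, namely $\frac54R(f'')^{1/5}(R(K)/n)^{4/5}$, increase strictly with $R(K)$. An optimal kernel is therefore one that minimises $R$. When skewness is left free, the solution is the quadratic of Hodges and Lehmann (1956) and Epanechnikov (1969).

Abadir and Lawford (2004, Theorem 1) state that the optimum in $\mathcal K_c$, for $0<c\le2/7$, is a cubic with roots $\lambda_1<\lambda_2\le\lambda_3$, truncated to $(\lambda_1,\lambda_2)$. They obtain this form by appealing to a modification of Hodges and Lehmann's argument, which they do not write out. They then solve four nonlinear equations by successive elimination, and determine which solutions are admissible. We know of no other proof, and of no earlier correction.

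Their statement cannot be proved as printed, because it is false. The variational argument leads to the positive part of a cubic, and this cubic becomes positive again beyond $\lambda_3$. A kernel can do better by placing a little mass there. We prove their conclusion, with uniqueness and for their whole range of $c$, among kernels that vanish beyond $\lambda_3$. We also prove that it fails on every larger support.

The simplification comes from centring the cubic at the midpoint of its support. It is then an Epanechnikov density times a linear factor, so its moments can be read off by symmetry and no elimination is needed. Optimality follows by expanding a square. This last device is not ours: it is the textbook form of Hodges and Lehmann's argument. See Devroye and Györfi (1985, ch. 5), or Johnson and Vignat (2007) for a version with general Rényi entropies. Our counterexample adapts another known idea, that a small distant mass can change the third moment at almost no cost. See Cover and Thomas (2006, Section 12.3) and Kosheleva and Kreinovich (2024) for the corresponding problem with Shannon entropy.

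Section 2 states and proves the corrected theorem. Section 3, which is not needed for that proof, shows why the correction is unavoidable. Section 4 concludes.

## 2. The cubic kernel

The function $3r-4r^3$ increases strictly from $0$ to $1$ on $[0,1/2]$. Hence, each $c\in(0,2/7]$ determines exactly one $r\in(0,1/2]$ such that

$$c=\tfrac27(3r-4r^3). \tag{3}$$

By the triple-angle formula, $r=\sin\left(\frac13\arcsin(7c/2)\right)$. Let $w\equiv\sqrt{5(1+r^2)}$ and

$$\lambda_1\equiv r-w,\qquad \lambda_2\equiv r+w,\qquad \lambda_3\equiv 2r+\frac1r,\qquad \alpha\equiv\frac{15r}{4w^5}. \tag{4}$$

**Theorem 1.** *Let $c\in(0,2/7]$. Among the kernels in $\mathcal K_c$ that vanish on $(\lambda_3,\infty)$, the leading term of the IMSE is uniquely minimised by*

$$K_c(t)\equiv P(t)1_{t\in(\lambda_1,\lambda_2)},\qquad P(t)\equiv\alpha(t-\lambda_1)(t-\lambda_2)(t-\lambda_3).$$

**Proof.** Put $x\equiv t-r$. Since $\lambda_3-r=w^2/(5r)$, we have

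$$P(t)=\frac{3(w^2-x^2)}{4w^3}\left(1-\frac{5rx}{w^2}\right). \tag{5}$$

The inequality $r\le1/2$ is equivalent to $5r\le w$, and hence to $\lambda_2\le\lambda_3$. Thus, $K_c=\max(P,0)$ on $(-\infty,\lambda_3]$, and $K_c=0$ elsewhere.

The first factor in Eq. (5) is the Epanechnikov density on $|x|<w$. Its odd moments vanish, and its second and fourth moments are $w^2/5$ and $3w^4/35$. Therefore, the integrals $\int(t-r)^jK_c(t)\,dt$ for $j=0,1,2,3$ are

$$1,\qquad -r,\qquad \frac{w^2}{5}=1+r^2,\qquad -\frac{3rw^2}{7}=c-3r-r^3,$$

where the last equality is Eq. (3). These are the conditions of Eq. (1), written about the point $r$. Hence, $K_c\in\mathcal K_c$.

For any $K\in\mathcal K_c$, Eq. (1) gives $\int P\,(K-K_c)=0$, because $P$ is a cubic. Also, $(K_c-P)K_c=0$ everywhere. It follows that $\int K_c(K-K_c)=\int(K_c-P)K$, and so

$$R(K)-R(K_c)=\int(K-K_c)^2+2\int(K_c-P)K. \tag{6}$$

If $K$ vanishes beyond $\lambda_3$, the last integrand is nonnegative. Then $R(K)>R(K_c)$ unless $K=K_c$. □

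**Remark 1.** This is the kernel of Abadir and Lawford, who use the parameter $p\equiv-\lambda_2/\lambda_1=(w+r)/(w-r)$. The ratio $r/w$ increases strictly from $0$ to $1/5$ on $[0,1/2]$, so $r\mapsto p$ is a bijection from $(0,1/2]$ to $(1,3/2]$. With $a\equiv w-r$, we have $p-1=2r/a$, $p+1=2w/a$ and

$$D\equiv-p^2+3p-1=p-(p-1)^2=\frac{w^2-5r^2}{a^2}=\frac5{a^2}.$$

Substituting $a=\sqrt{5/D}$, $r=(p-1)a/2$ and $w=(p+1)a/2$ into Eqs. (3) and (4) gives

$$\lambda_1=-\sqrt{\frac5D},\qquad \lambda_2=p\sqrt{\frac5D},\qquad \lambda_3=\frac{5(p-1)^2+2D}{(p-1)\sqrt{5D}}=\frac{3-4p+3p^2}{(p-1)\sqrt{5D}},$$

$$\alpha=\frac{12(p-1)D^2}{5(p+1)^5},\qquad c=\frac{\sqrt5\,(p-1)\left(3D-5(p-1)^2\right)}{7D^{3/2}}=\frac{\sqrt5\,(8-27p+27p^2-8p^3)}{7D^{3/2}}.$$

These are their formulae. (The minus sign before $\lambda_3$'s expression in their theorem is a misprint, absent from their Eq. (10).) The last equation determines $p\in(1,3/2]$ uniquely, because Eq. (3) determines $r$ uniquely.

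**Remark 2.** No other standardised kernel has this cubic form with $\alpha>0$ and $\lambda_1<\lambda_2\le\lambda_3$. Given such a kernel, let $r$ and $w$ be the midpoint and half-length of its support. Unit mass makes it equal to $3(w^2-x^2)(1-bx)/(4w^3)$ there, for some $0<b\le1/w$. The mean and variance then force $b=5r/w^2$ and $w^2=5(1+r^2)$. We recover Eq. (5) with $0<r\le1/2$, which explains the bound $c\le2/7$. Negative skewness is obtained by reflecting both the kernel and the support condition.

**Remark 3.** On $0<r\le1/2$, the root $\lambda_2$ increases to $3$ and $\lambda_3$ decreases to $3$. So there is a sufficient condition that does not depend on $c$: for every $c\in(0,2/7]$, $K_c$ is the unique optimum among the members of $\mathcal K_c$ with no mass more than three standard deviations above the mean.

## 3. Necessity of the support condition

Let $P_0(t)\equiv3(5-t^2)/(20\sqrt5)$. The standardised Epanechnikov kernel is $K_0\equiv\max(P_0,0)$, and $R(K_0)=3/(5\sqrt5)$.

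**Theorem 2.** *Let $c\in(0,2/7]$.*

*(i) The infimum of $R$ over $\mathcal K_c$ is $R(K_0)$, and it is not attained.*

*(ii) Let $S\supseteq(\lambda_1,\lambda_2)$ be measurable. Then $K_c$ minimises $R$ among the kernels in $\mathcal K_c$ that vanish outside $S$ if and only if $S\cap(\lambda_3,\infty)$ has measure zero.*

**Proof.** (i) Every $K\in\mathcal K_c$ has the same mass, mean and variance as $K_0$. Since $P_0$ is quadratic, the derivation of Eq. (6) applies with $K_0$ and $P_0$ in place of $K_c$ and $P$. As $K_0\ge P_0$ and $K\ne K_0$, it gives $R(K)>R(K_0)$.

Now take $\delta\in(0,1)$. The equation $y^2=(c/\delta)y+\delta$ has one root of each sign. Let $Y$ be the zero-mean variate supported on these two roots. The equation gives $\mathrm E(Y^2)=\delta$ and, after multiplication by $y$, $\mathrm E(Y^3)=c$. If $Z$ is independent of $Y$ and has density $K_0$, then the density $H_\delta$ of $Y+\sqrt{1-\delta}\,Z$ belongs to $\mathcal K_c$. It is a mixture of two translates of the density of $\sqrt{1-\delta}\,Z$, so the convexity of $R$ yields

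$$R(H_\delta)\le\frac{R(K_0)}{\sqrt{1-\delta}}. \tag{7}$$

Letting $\delta\to0$ proves (i).

(ii) Sufficiency follows from Theorem 1. For necessity, let $g$ be the indicator of a bounded subset of $S\cap(\lambda_3,\infty)$ with positive measure, so that $\int(P-K_c)g>0$. The matrix with entries $\int t^{i+j}K_c(t)\,dt$, $0\le i,j\le3$, is positive definite. Hence, there is a polynomial $q$ of degree at most three such that $qK_c$ and $g$ have the same moments of orders $0$ to $3$.

Since $q$ is bounded on $(\lambda_1,\lambda_2)$, the function $K\equiv(1-\varepsilon q)K_c+\varepsilon g$ belongs to $\mathcal K_c$ for small $\varepsilon>0$. It vanishes outside $S$, and Eq. (6) gives

$$R(K)-R(K_c)=\varepsilon^2\int(g-qK_c)^2-2\varepsilon\int(P-K_c)g,$$

which is negative for small $\varepsilon>0$. □

For a numerical counterexample to the unrestricted statement, take $c=2/7$. Then $r=1/2$, $w=5/2$ and

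$$K_c(t)=\frac{12}{625}(t+2)(t-3)^2\,1_{t\in(-2,3)},\qquad R(K_c)=\frac{48}{175}>0.2742.$$

The kernel $H_{1/25}$ has the same mass, mean, variance and skewness. By Eq. (7), $R(H_{1/25})\le\sqrt{3/40}<0.2739$.

**Remark 4.** Requiring kernels to be continuous, and positive exactly on some bounded interval, does not rescue the unrestricted statement. In the proof of (ii), take $S=\mathbb R$ and $g(t)=\max(t(L-t),0)$. Then $\int(P-K_c)g=\alpha L^6/30+O(L^5)$, which is positive for large $L$. The resulting kernel is continuous, is positive exactly on $(\lambda_1,L)$, and improves on $K_c$.

## 4. Concluding comments

The optimality of Abadir and Lawford's cubic rests on the factorisation in Eq. (5) and the identity in Eq. (6). The same identity shows that $(-\infty,\lambda_3]$ is, up to null sets, the largest support on which the cubic is optimal. The practical cost of the restriction is small. At $c=2/7$, with optimal window widths, the ratio of the cubic's leading IMSE term to the unattainable infimum is $(16\sqrt5/35)^{4/5}\approx1.018$. Our results concern only this leading term, and do not address the finite-sample reasons for using asymmetric kernels.
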